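# How the Hessian-Spectrum of Trained Nonlinear Networks Depends on Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form descriptions of the Hessian at a learnt solution have largely been confined to linear networks, or to the kernel regime, where training does not change the curvature. We compute the whole spectrum for wide nonlinear networks, including Tanh networks, of any fixed depth. All layers start from Gaussian weights and are trained by gradient flow until the data are fitted. The inputs are high-dimensional, need not be whitened, and may outnumber the features. We show that training is equivalent to that of a linear network with trainable features injected at every layer. This yields convergence to zero loss, a two-sided law for progressive sharpening, and an explicit formula for every final eigenvalue, over a range of label scales in which the curvature grows by a power of the sample size. The formula explains why sharpness grows with dataset size and label difficulty in nonlinear networks, although the linear theory for whitened data predicts otherwise.

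## 1 Introduction

The largest eigenvalue of the Hessian, or sharpness, limits the step size at which a network can be trained stably. Cohen et al. [6] found that it rises during training, and that it rises more for deeper networks, larger datasets and harder tasks. Singh, Monzio Compagnoni and Orvieto [19] derived the spectrum of balanced linear networks on whitened inputs. Their formula ties sharpness to class proportions, but it conflicts with [6] on dataset size and task difficulty. Their experiments suggest that it survives random initialization and Tanh activations, and fails on raw inputs.

We remove linearity, balance and whitening together, and study the solution that training actually reaches. The closest results concern linear networks: flattest minima [12, 15], bounds on the sharpness reached by gradient flow [10], and a network with one neuron per layer, for which Yoo, Song and Yun [22] identified a "dataset difficulty" and the exponent $1-1/L$ that reappear below. For nonlinear models, sharpening has been proved in small examples [1, 16], and stability has been related to smoothness for two layers [18]. The kernel regime [9] shows no sharpening. The feature-learning limit [4, 21] does, but to our knowledge it has not previously yielded the final spectrum of a deep nonlinear network.

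Our method extends the "linear plus noise" description of random features and kernels [7, 17] to the whole of training, during which the noise becomes *trainable*. The resulting model resembles the unconstrained features postulated in [13]. We use the operator description of wide linear networks [5], their conservation laws [2], and the idea that imbalance forces convergence [11]. The growth of output weights while a two-layer network fits noise was studied by physics methods in [14].

## 2 Setup

The inputs are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, forming the rows of $X$, with Gram matrix $G=XX^\top$. The labels form a nonzero vector $y\in\mathbb R^n$. The network has $L\ge2$ layers, hidden width $N$ and one output:

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=N^{-1/2}\phi(\sqrt N z_\ell),\qquad f(x)=z_L. \tag{1}$$

All weights are initially independent $\mathcal N(0,1/N)$ variables. Write $\theta=(W_1,\dots,W_L)$, $F=(f(x_i))_{i\le n}$ and $J=\partial F/\partial\theta$. We train by gradient flow on the mean-squared error:

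$$\mathcal L(\theta)=\frac1{2n}|F-y|^2,\qquad \dot\theta=-n\nabla\mathcal L=J^\top(y-F).$$

This is the maximal-update parameterization [21]. Multiplying the labels by $\gamma$ is equivalent to dividing the output by $\gamma$, and the kernel regime corresponds to $\gamma=N^{-1/2}$. Here the labels stay fixed as $N\to\infty$.

We write $|\cdot|$ for vector norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for Frobenius (Hilbert–Schmidt) norms. The operator $u\otimes u'$ maps $w$ to $\langle u',w\rangle u$.

### 2.1 From the Hessian-spectrum to the NTK

Let $K=JJ^\top$ be the Neural Tangent Kernel (NTK). The Gauss–Newton matrix $J^\top J/n$ has the same nonzero eigenvalues as $K/n$. At zero loss it equals the Hessian, so our statements about the learnt solution concern the exact Hessian.

### 2.2 Activations and Data

**Assumption 1.** The activation $\phi$ is odd, nondecreasing, not linear, and $C^2$ with bounded $\phi'$ and $\phi''$.

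**Assumption 2.** For some $\Lambda\ge1$ and $\mu>0$,

$$\|G\|\le\Lambda,\qquad |G_{ij}|\le\mu\quad(i\ne j),\qquad \|G^ky\|_\infty\le\mu\Lambda^k|y|\quad(k\ge0).$$

We will take $\mu$ small. The assumption then says that no two inputs are strongly correlated and that no single sample dominates the task. It allows anisotropic inputs, and it allows $n>d$.

For example, the first two conditions hold with high probability, with $\mu=O(\sqrt{\log n/n})$, for normalized samples from $\mathcal N(0,\Sigma)$ with $n\|\Sigma\|=O(\operatorname{Tr}\Sigma)$. Given such inputs, the third holds at the same order for any multiple of a centered Gaussian label vector whose covariance has bounded norm and trace of order $n$. To see this, take $\Lambda\ge2\|G\|$ and a union bound over $i$ and $k$. Random signs are handled in the same way.

Throughout, $c,C>0$ and implicit constants depend only on $(L,\phi,\Lambda)$. Set $q_0=\vartheta_1=a_L=1$. For $1\le\ell<L$ and $Z\sim\mathcal N(0,q_{\ell-1})$, define

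$$q_\ell=\mathbb E\phi(Z)^2,\qquad a_\ell=\mathbb E\phi'(Z),\qquad v_\ell=\operatorname{Var}\phi'(Z),$$

$$s_\ell^2=q_\ell-a_\ell^2q_{\ell-1},\qquad \tau_\ell^2=v_\ell\vartheta_\ell,\qquad \vartheta_{\ell+1}=q_\ell+(a_\ell^2+v_\ell)\vartheta_\ell .$$

All of these numbers are positive under Assumption 1.

## 3 Randomly Initialized Deep Networks

We first define the linear network that describes training. Let $\mathcal H_0=\mathbb R^d$ and $\mathcal H_L=\mathbb R$. For $1\le\ell<L$, take a Hilbert space $\mathcal H_\ell$ and three isometries into it with mutually orthogonal ranges:

$$A_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell,\qquad B_{\ell+1}:\mathcal H_{\ell+1}\to\mathcal H_\ell,\qquad S_\ell:\mathbb R^n\to\mathcal H_\ell .$$

Put $B_1=0$ and $A_L=0$. The operator $W_\ell^0=A_\ell+B_\ell^*$ represents a Gaussian matrix of infinite width. The linear network is

$$\bar H_0=X^\top,\qquad \bar H_\ell=a_\ell\bar W_\ell\bar H_{\ell-1}+\tau_\ell V_\ell\quad(\ell<L),\qquad \bar F^\top=\bar W_L\bar H_{L-1}. \tag{2}$$

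Both $\bar W_\ell$ and $V_\ell$ are trained, starting from $W_\ell^0$ and $(s_\ell/\tau_\ell)S_\ell$. With $r=y-\bar F$, $b_L=1$ and $b_{\ell-1}=a_\ell\bar W_\ell^*b_\ell$, the gradient flow is

$$\dot{\bar W}_\ell=a_\ell\, b_\ell\otimes\bar H_{\ell-1}r,\qquad \dot V_\ell=\tau_\ell\, b_\ell\otimes r . \tag{3}$$

It satisfies $\bar F(0)=0$ and $\dot r=-\bar Kr$, where

$$\bar K=\sum_{\ell=1}^La_\ell^2|b_\ell|^2\,\bar H_{\ell-1}^*\bar H_{\ell-1}+\sum_{\ell=1}^{L-1}\tau_\ell^2|b_\ell|^2\,I . \tag{4}$$

The curves $\bar F(t)$ and $\bar K(t)$ are deterministic and do not depend on the choice of isometries. We measure progress by $m(t)=|y|-|r(t)|$, which increases from $0$ to $|y|$.

**Theorem 1.** There are $\eta,\mu_0\in(0,1)$, depending only on $(L,\phi,\Lambda)$, with the following property. Under Assumptions 1 and 2 with $\mu\le\mu_0$, with probability tending to one as $N\to\infty$,

$$|F(t)-\bar F(t)|+\|K(t)-\bar K(t)\|\le\mu^\eta\qquad\text{for all $t$ with }m(t)\le\mu^{-\eta}.$$

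If $|y|\le\mu^{-\eta}$, this covers all $t\ge0$, and $\theta(t)$ converges to a point $\theta_\infty$ of zero loss.

The mechanism is that each sample's preactivations move very little, so its gates $\phi'$ stay nearly fixed. The mean of the gates produces a linear network. Their fluctuations give each sample its own trainable direction, represented by $V_\ell$. The backward signals, in contrast, can change by large factors, and the curvature changes with them.

**Theorem 2.** On the event of Theorem 1, at all times with $m(t)\le\mu^{-\eta}$,

$$c\,\big(1+|y|-|y-F(t)|\big)^{2-2/L}I\preceq K(t)\preceq C\,\big(1+|y|-|y-F(t)|\big)^{2-2/L}I .$$

In particular, if $|y|>\mu^{-\eta}$, then at some time every eigenvalue of $K$ exceeds $c\mu^{-\eta(2-2/L)}\|K(0)\|$.

This is progressive sharpening: up to constants, every nonzero Gauss–Newton eigenvalue is a fixed increasing function of how much of the label vector has been fitted. For the random inputs of Section 2.2 and random $\pm1$ labels, the increase is at least a power of $n$.

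## 4 Dependence on Data

Define

$$M=a_1^2\,XX^\top+v_1I,\qquad Q=y^\top M^{-1}y,\qquad \bar a=a_2\cdots a_{L-1},$$

with $\bar a=1$ when $L=2$. The number $Q$ measures label difficulty, in the spirit of [3, 22].

**Theorem 3.** Suppose that $2\le|y|\le\mu^{-\eta}$. On the event of Theorem 1, the Hessian $\nabla^2\mathcal L(\theta_\infty)$ has exactly $n$ nonzero eigenvalues. In decreasing order, they are

$$\lambda_j=(1+\varepsilon_j)\,\frac{\bar a^{2/L}\,Q^{1-1/L}}{n}\;\lambda_j\!\left(M+(L-1)\frac{yy^\top}{Q}\right),\qquad |\varepsilon_j|\le\frac{C\log|y|}{|y|^{1/L}} . \tag{5}$$

In the rest of this section we take $1\ll|y|\le\mu^{-\eta}$, so that the errors vanish.

**Dependence on dataset size.** Take whitened inputs, $X^\top X=\rho I$ with $\rho=n/d\ge1$. A union of $\rho$ random orthonormal bases is an example. If $y_{\rm lin}$ is the least-squares linear fit of $y$, then

$$Q=\frac{|y_{\rm lin}|^2}{a_1^2\rho+v_1}+\frac{|y-y_{\rm lin}|^2}{v_1}.$$

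Since $yy^\top/Q\preceq M$, the sharpness lies between $1$ and $L$ times $\bar a^{2/L}(a_1^2+v_1/\rho)Q^{1-1/L}/d$.

Now let $y=\gamma(X\beta+\sigma\epsilon)$, with $\beta,\epsilon$ independent standard Gaussian vectors and $\gamma\sqrt d$ a small power of $d$. For fixed $\rho$ and $d\to\infty$,

$$Q\sim\gamma^2d\left(\frac{\rho+\sigma^2}{a_1^2\rho+v_1}+\frac{(\rho-1)\sigma^2}{v_1}\right).$$

For $\sigma=0$ the limiting formula saturates as $\rho$ grows, as in [19]. For any $\sigma>0$ it grows like $(n/d)^{1-1/L}$, in line with [6]. The difference is the part of the labels that a linear network leaves unfitted and a nonlinear network memorizes.

**Dependence on depth.** Difficulty enters through $Q^{1-1/L}$, so deeper networks respond to it more strongly. Only the first nonlinearity affects the shape of the spectrum. The later ones contribute the factor $\bar a^{2/L}$.

**Dependence on features.** After removing the prefactor in (5), the eigenvalues interlace with the numbers $a_1^2\lambda_j(G)+v_1$. The largest lies in $[\|M\|,L\|M\|]$. It equals the upper end exactly when $y$ is a top eigenvector of $G$. It approaches the lower end when $|y|^2/Q\ll\|M\|$, that is, when the labels need low-variance directions. This gives a criterion for the movement between two such bounds observed for linear networks in [19].

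**Dependence on labels.** Take orthonormal inputs, and let $y$ be $\gamma$ times the indicator of a class of proportion $\alpha$. Then

$$\lambda_1\sim L\left(\frac{(a_1^2+v_1)\bar a^2}{n}\right)^{1/L}(\gamma^2\alpha)^{1-1/L}.$$

This is the class-proportion law of [19], with an explicit correction for the activation.

For general inputs, $|y|$ no longer determines the answer. At fixed $|y|$, moving $y$ from the top eigenspace of $G$ to its kernel multiplies the sharpness by at least $(\|M\|/v_1)^{1-1/L}/L$. When $\|G\|$ is large, simpler labels therefore give flatter solutions.

**Limitations.** We treat one output, odd activations and gradient flow, and we do not quantify the required width. Formula (5) is proved for $|y|$ up to a small power of $1/\mu$. For larger labels, including $\pm1$ labels in (1), we prove polynomial sharpening but do not identify the endpoint.

## Appendix A: Omitted Proofs

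Sections A.1 and A.2 analyze the linear network. Sections A.3 and A.4 turn its trajectory into an approximate trajectory of an infinitely wide nonlinear network. Section A.5 shows that the finite network follows it. The letter $r$ always denotes the residual of the linear network.

### A.1 The Linear Network

A *word* is a composable product of the isometries $A_k,B_k,S_k$ whose domain is one of the source spaces $\mathbb R^d$, $\mathbb R$, $\mathbb R^n$. Distinct words into $\mathcal H_\ell$ have orthogonal ranges, as one sees at the first letter where they differ. Let $\mathcal E_\ell$ be the closed sum of these ranges, with $\mathcal E_0=\mathbb R^d$ and $\mathcal E_L=\mathbb R$.

The adjoint of a letter either deletes the first letter of a word or annihilates the word. Hence (3) takes place in the spaces $\mathcal E_\ell$, and does not depend on the choice of isometries.

Put $R=\|\bar W_L\|$ and $\nu=1+\max_{2\le\ell<L}\|V_\ell\|$, with $\nu=1$ if $L=2$.

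**Lemma 4.** Along (3), even with $r$ replaced by an arbitrary continuous function:

(a) $R^2\ge2/5$, all $\bar W_\ell$ and $V_\ell$ have norm at most $CR$, and $cI\preceq\bar K\preceq CR^{2L-2}I$.

(b) There is a constant $c_0>0$ such that $\nu\le c_0R$ implies $\bar K\succeq cR^{2L-2}I$. If in addition $\bar F=y$, then

$$\bar K=\bar a^{2/L}Q^{1-1/L}\big(M+(L-1)yy^\top/Q+O(\nu/R)\big).$$

*Proof.* (a) Both $\bar W_{\ell+1}^*\bar W_{\ell+1}$ and $\bar W_\ell\bar W_\ell^*+V_\ell V_\ell^*$ have derivative $b_\ell\otimes\bar H_\ell r+\bar H_\ell r\otimes b_\ell$. Thus

$$\bar W_{\ell+1}^*\bar W_{\ell+1}-\bar W_\ell\bar W_\ell^*-V_\ell V_\ell^*=C_\ell \tag{6}$$

is constant in time, with $\|C_\ell\|\le C$.

Let $u_0=B_L1$ and $u=u_0-\frac12A_{L-1}B_{L-1}u_0$. Orthogonality of words gives

$$W_L^0u=1,\qquad S_{L-1}^*u=0,\qquad |W_{L-1}^{0*}u|^2\le\tfrac12,\qquad |u|^2\le\tfrac54 .$$

Hence $R^2|u|^2\ge\langle u,C_{L-1}u\rangle\ge\frac12$. The upper bounds on the weights follow from (6) by downward induction. The bounds on $\bar K$ follow from (4) and $|b_{L-1}|=R$.

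(b) Set $\tilde W_1=[\bar W_1\ \ V_1]$, and $\tilde W_\ell=\bar W_\ell$ for $\ell\ge2$. We construct unit vectors $e_\ell$, with $e_L=1$, such that

$$\tilde W_\ell=R\,e_\ell\otimes e_{\ell-1}+O(\nu),\qquad \tilde W_\ell^*\tilde W_\ell=R^2e_{\ell-1}\otimes e_{\ell-1}+O(\nu^2).$$

This is exact for $\ell=L$. Given it for $\ell+1$, (6) yields $\tilde W_\ell\tilde W_\ell^*=R^2e_\ell\otimes e_\ell+O(\nu^2)$. Therefore $\|(I-e_\ell\otimes e_\ell)\tilde W_\ell\|=O(\nu)$ and $|\tilde W_\ell^*e_\ell|^2=R^2+O(\nu^2)$. Taking $e_{\ell-1}$ in the direction of $\tilde W_\ell^*e_\ell$ completes the induction. In particular,

$$|b_\ell|=a_{\ell+1}\cdots a_LR^{L-\ell}\big(1+O(\nu/R)\big),$$

and $\bar K\succeq\tau_1^2|b_1|^2I$ gives the lower bound.

Define $\Phi\alpha=(a_1X^\top\alpha,\tau_1\alpha)$, so that $\bar H_1=\tilde W_1\Phi$ and $\Phi^\top\Phi=M$. Since $\dot{\tilde W}_1=b_1\otimes\Phi r$, the vector $w=(\tilde W_1-\tilde W_1(0))^*e_1$ lies in the range of $\Phi$. It also satisfies $w=Re_0+O(\nu)$. Thus $\beta=\Phi^\top w$ has $(\beta^\top M^{-1}\beta)^{1/2}=|w|=R+O(\nu)$. By (2),

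$$\bar H_\ell=a_2\cdots a_\ell R^{\ell-1}e_\ell\otimes\beta+O(\nu R^{\ell-1}),\qquad \bar F=\bar aR^{L-1}\beta+O(\nu R^{L-1}).$$

If $\bar F=y$, it follows that $\sqrt Q=\bar aR^L(1+O(\nu/R))$. Substitution in (4) gives

$$\bar K=\bar a^2R^{2L-2}M+(L-1)R^{-2}yy^\top+O(\nu R^{2L-3}).$$

Eliminating $R$ proves the claim. ∎

Let $\bar\theta$ collect the parameters of the linear network. Along the gradient flow, $\|\dot{\bar\theta}\|_F^2=r^\top\bar Kr$, so

$$\dot m=\frac{r^\top\bar Kr}{|r|}\ge c\|\dot{\bar\theta}\|_F,\qquad m\le|\bar F|\le CR^L. \tag{7}$$

The flow therefore exists for all time, has length at most $C|y|$, and converges to a point with $\bar F=y$. It remains to show that $V_2,\dots,V_{L-1}$ stay small compared with $R$.

**Proposition 5.** At all times, $\bar K\succeq cR^{2L-2}I$ and $c(1+m)\le R^L\le C(1+m)$. Moreover, $\nu\le C\log(2+|y|)$.

*Proof.* By Lemma 4, the bound on $\bar K$ holds whenever $\nu\le C\sqrt R$, since then either $\nu\le c_0R$ or $R\le C$.

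*Step 1: a constant residual.* Replace $r$ in (3) by $\hat y=y/|y|$. Let $\mathcal C_\ell\subset\mathcal E_\ell$ be the closed convex cone generated by words applied to $X^\top\hat y$, $1$ and $\hat y$. Elements of a cone have nonnegative inner products. The operators $W^0_\ell$ and $W_\ell^{0*}$ map cones into cones.

Write $V_\ell=V_\ell(0)+\tau_\ell p_\ell\otimes\hat y$, where $p_\ell=\int b_\ell$. Suppose that every $p_\ell$ lies in $\mathcal C_\ell$, and every $\bar W_\ell-W_\ell^0$ lies in the closed convex cone generated by $\mathcal C_\ell\otimes\mathcal C_{\ell-1}$. Then their velocities lie in the same cones. By Picard iteration these conditions hold for as long as the solution exists. In particular,

$$b_\ell\in\mathcal C_\ell,\qquad \bar H_\ell\hat y-s_\ell S_\ell\hat y\in\mathcal C_\ell .$$

For $2\le\ell<L$, put $o=S_{\ell-1}\hat y$. Then $\langle\bar H_{\ell-1}\hat y,o\rangle\ge s_{\ell-1}$, so

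$$\frac d{dt}\langle p_{\ell-1},o\rangle=a_\ell\langle b_\ell,\bar W_\ell o\rangle\ge a_\ell^2s_{\ell-1}\langle b_\ell,p_\ell\rangle=\frac{a_\ell^2s_{\ell-1}}2\frac d{dt}|p_\ell|^2 .$$

Hence $|p_\ell|^2\le C|p_{\ell-1}|\le CR$, which gives $\nu\le C\sqrt R$.

The correlation $\pi=\hat y^\top\bar F$ now satisfies $\dot\pi=\hat y^\top\bar K\hat y\ge cR^{2L-2}$, while $\frac d{dt}R^L\le CR^{2L-2}$. Thus $R^L\le1+C\pi$. Consequently $\pi$ reaches any level $\pi_0\ge4$ by time $C\pi_0$, with $\nu\le C\pi_0^{1/(2L)}$ until then.

*Step 2: the initial phase.* After rescaling time by $|y|$, the gradient flow is the flow of Step 1 with $\hat y$ replaced by $\hat y-\bar F/|y|$. Apply Gronwall's inequality on the bounded interval just found. If $|y|$ exceeds a threshold depending on $\pi_0$, we obtain a time $t_0$ such that

$$\nu\le C\sqrt R\ \text{ on }[0,t_0],\qquad \nu\le C\pi_0^{1/(2L)}\ \text{ on }[0,t_0],\qquad m(t_0)\ge\pi_0/2 .$$

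Here we used $m=\hat y^\top\bar F+O(|\bar F|^2/|y|)$. The constants $C$ do not depend on $\pi_0$.

*Step 3: later times.* While $\nu\le c_0R$, we have $\dot m\ge cR^{2L-2}|r|$. For $\ell\ge2$, (7) then gives

$$\|\dot V_\ell\|\le CR^{L-2}|r|\le C\dot m/R^L\le C\dot m/m .$$

Hence $\nu\le C\pi_0^{1/(2L)}+C\log m\le Cm^{1/(2L)}\le C\sqrt R$, and $\nu/R\le C\pi_0^{-1/(2L)}$. Fix $\pi_0$ so that the last bound is below $c_0/2$. By continuity, these estimates hold for all $t\ge t_0$.

If $|y|$ is below the threshold, $R$ and $\nu$ are bounded by (7). This proves the claims on $\bar K$ and $\nu$ in all cases. Finally, $\frac d{dt}R^L\le CR^{2L-2}|r|\le C\dot m$, and the reverse bound on $R^L$ follows from (7) and Lemma 4(a). ∎

### A.2 No Sample Dominates

Let $\kappa>0$ be a small constant, chosen in Section A.5. Let $T$ be the first time at which $m\ge\mu^{-\kappa}$ or $|r|\le\mu^\kappa$.

A quantity is *moderate* if it is at most $\mu^{-C\kappa}$, and *negligible* if it is at most $\mu^{c-C\kappa}$. These bounds must hold for all sufficiently small $\mu$, uniformly over samples and times in $[0,T]$, with $c,C$ independent of $\kappa$. We write $\approx$ for equality up to a negligible error. Square roots and moderate multiples of negligible quantities are negligible.

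Proposition 5 shows that $R$ is moderate, and that

$$\int_0^T\big(R^{2L-2}+R^{L-2}|r|\big)\,dt\le C\log\frac{|y|}{|r(T)|}+C\log(1+m(T))\le C\kappa\log\frac1\mu . \tag{8}$$

We used $|y|/|r|=1+m/|r|\le1+\mu^{-2\kappa}$. In particular, $T$, $\int_0^T|r|$ and $T|y|$ are moderate.

Fix a sample $i$. Define seminorms on the source spaces by

$$[\alpha]_i^2=\sum_{k\ge0}(2\Lambda)^{-2k}(G^k\alpha)_i^2\ \text{ on }\mathbb R^n,\qquad [x]_i=[Xx]_i\ \text{ on }\mathbb R^d,\qquad [\,\cdot\,]_i=0\ \text{ on }\mathbb R .$$

On $\mathcal E_\ell$, put $[u]_i^2=\sum_w[w^*u]_i^2$, summing over words $w$. Then

$$|\alpha_i|\le[\alpha]_i,\qquad [u]_i\le C|u|,\qquad [y]_i\le2\mu|y| .$$

All letters, their adjoints, $X$ and $X^\top$ are bounded by $C$ for these seminorms. Call $u\in\mathcal E_\ell$ *diffuse* if $|u|$ is moderate and $\max_i[u]_i$ is negligible.

**Lemma 6.** On $[0,T]$, each $b_\ell$ is diffuse, and $\|r\|_\infty/|r|$ and $\|\bar H_\ell^*\bar H_\ell r\|_\infty/|r|$ are negligible.

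*Proof.* For an operator $U$, set $[U]_i=\sup_{|u|\le1}[Uu]_i+\sup_{|u|\le1}[U^*u]_i$. Then $[u\otimes u']_i=[u]_i|u'|+|u|[u']_i$. Let $\omega(t)$ be the sum of these seminorms over the increments of all $\bar W_\ell$ and $V_\ell$.

Applying a weight or its adjoint to $u$ gives a vector of seminorm at most $C[u]_i+\omega|u|$. Iterating,

$$[b_\ell]_i\le CR^{L-\ell-1}\omega,\qquad [r]_i\le2\mu|y|+CR^{L-1}\omega,$$

$$[\bar H_\ell r]_i\le C[r]_i+CR^{\ell-1}\omega|r|,\qquad [\bar H_\ell^*\bar H_\ell r]_i\le C[r]_i+CR^{2L}\omega|r| .$$

By (3),

$$\omega(t)\le C\int_0^t\Big((R^{2L-2}+R^{L-2}|r|)\,\omega+R^{L-1}\mu|y|\Big).$$

Gronwall's inequality and (8) show that $\omega$ is negligible. The claims follow because $|y|/|r|$ is moderate, and because either $|r|\ge\mu^\kappa$ or $T=0$ and $\omega=0$. ∎

### A.3 The Network of Infinite Width

We now choose $\mathcal H_\ell$, for $1\le\ell<L$, to be the $L^2$ space of countably many independent standard Gaussian variables. We choose $A_\ell$ and $B_{\ell+1}$ to map into orthogonal subspaces of the linear span of these variables. Their ranges are independent families, which we call *forward* and *backward* Gaussians.

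On these spaces, define the nonlinear network by

$$z_\ell^i=W_\ell h_{\ell-1}^i,\quad h^i_\ell=\phi(z^i_\ell),\qquad \delta_L^i=1,\quad g_\ell^i=W_{\ell+1}^*\delta^i_{\ell+1},\quad \delta_\ell^i=\phi'(z_\ell^i)g_\ell^i .$$

Let $Z_\ell$ and $H_\ell$ be the operators on $\mathbb R^n$ with columns $z^i_\ell$ and $h^i_\ell$. Block $\ell$ of $J^*\alpha$ is $\sum_i\alpha_i\,\delta_\ell^i\otimes h_{\ell-1}^i$. The finite network (1) obeys the same formulas, once $u\mapsto\sqrt Nu$ identifies $\mathbb R^N$ with $L^2$ of a uniformly random neuron.

A superscript $0$ denotes evaluation at $\theta^0=(W_\ell^0)$. The operator $B_{\ell+1}^*$ annihilates functions of forward Gaussians, so $Z_\ell^0=A_\ell H_{\ell-1}^0$. Its columns are Gaussian, with covariance $G_{\ell-1}=H_{\ell-1}^{0*}H^0_{\ell-1}$.

In a given layer, write $z^i$ for these columns. Put

$$D^i=\phi'(z^i),\qquad \tilde D^i=D^i-a_\ell,\qquad \Omega_{ij}=\mathbb E\tilde D^i\tilde D^j,\qquad \Psi\alpha=\sum_i\alpha_i\big(\phi(z^i)-a_\ell z^i\big).$$

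With $\odot$ denoting the entrywise product, define $\Theta_1=G$ and $\Theta_{\ell+1}=G_\ell+a_\ell^2\Theta_\ell+\Omega\odot\Theta_\ell$.

**Lemma 7.** The matrices $G_\ell$ and $\Theta_\ell$ have norm at most $C$, off-diagonal entries $O(\mu)$, and diagonal entries $q_\ell$ and $\vartheta_\ell$ respectively. For every matrix $P$,

$$\|\Omega\odot P\|\le C\max_{i,j}|P_{ij}|,\qquad \|\Omega\odot\Theta_\ell-\tau_\ell^2I\|\le C\mu,\qquad \|\Psi^*\Psi-s_\ell^2I\|\le C\mu .$$

*Proof.* We use induction on $\ell$. Since $\phi$ is odd, the Hermite expansions of $\tilde D^i$ and $\phi(z^i)-a_\ell z^i$ have no terms below degrees two and three respectively. Hence

$$|\Omega_{ij}|\le C(G_{\ell-1})_{ij}^2,\qquad |(\Psi^*\Psi)_{ij}|\le C|(G_{\ell-1})_{ij}|^3 .$$

Each row of $G_{\ell-1}$ has bounded Euclidean norm. Bounding operator norms by absolute row and column sums gives the three inequalities. The identity $G_\ell=a_\ell^2G_{\ell-1}+\Psi^*\Psi$ and the recursion for $\Theta_\ell$ complete the induction. ∎

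The range of $\Psi$ is orthogonal to all forward and backward Gaussians. We may therefore take $S_\ell=\Psi(\Psi^*\Psi)^{-1/2}$ and run the linear network in these spaces. Since $H_\ell^0=a_\ell W_\ell^0H_{\ell-1}^0+\Psi$,

$$\|H_\ell^0-\bar H_\ell(0)\|\le C\mu . \tag{9}$$

**Lemma 8.** In each hidden layer:

(a) Every $u\in\mathcal E_\ell$ has sub-Gaussian norm at most $C|u|$, and $\sum_i\alpha_i\tilde D^i$ has sub-Gaussian norm at most $C|\alpha|$. Moreover,

$$\Big\|\sum_{i,j}P_{ij}(\tilde D^i\tilde D^j-\Omega_{ij})\Big\|_{L^4}\le C\|P\|_F .$$

(b) Let $\varphi$ be a bounded function of forward Gaussians. If $u\in\mathcal E_\ell$, or $u$ is a forward or backward Gaussian, then $B_{\ell+1}^*(\varphi u)=(\mathbb E\varphi)B_{\ell+1}^*u$.

(c) If $u,u'$ are diffuse and $|\varphi|\le C$, then $\mathbb E[\varphi(z^i)uu']\approx\mathbb E\varphi(z^i)\langle u,u'\rangle$ and $A_\ell^*(\tilde D^iu)\approx0$.

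*Proof.* Write $u\in\mathcal E_\ell$ as $u_{\rm G}+\Psi\beta$, with $u_{\rm G}$ Gaussian and $|u_{\rm G}|+|\beta|\le C|u|$.

(a) We use the Gaussian inequality $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\||\nabla f|\|_{L^p}$ for $p\ge2$ [8]. The first two variables are centered Lipschitz functions of standard Gaussians, with constants $C|u|$ and $C|\alpha|$. The gradient of the quadratic form has norm at most $C(|P\tilde D|+|P^\top\tilde D|)$. Applying the linear bound to each row and column of $P$ bounds its $L^4$ norm by $C\|P\|_F$.

(b) Each such $u$ is a backward Gaussian plus a function of forward Gaussians. Test against a backward Gaussian and use independence.

(c) By (9) and Lemma 7, $|\langle u_{\rm G},z^i\rangle|+|\beta_i|\le C([u]_i+\mu|u|)$. The derivative of $u$ in the Gaussian direction $z^i$ is, up to a constant factor,

$$\langle u_{\rm G},z^i\rangle+\sum_j\beta_j(G_{\ell-1})_{ij}\tilde D^j .$$

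By (a), its norm is at most $C([u]_i+\mu|u|)$. Let $u^{(i)}$ be obtained from $u$ by integrating out this direction. The one-dimensional Poincaré inequality gives $u\approx u^{(i)}$. Both assertions are exact for $u^{(i)}$ and $u'^{(i)}$, the second because $\mathbb E\tilde D^i=\mathbb E[z^i\tilde D^i]=0$. ∎

### A.4 An Approximate Trajectory

Define, downward from $\xi_L^i=0$,

$$\zeta_\ell^i=B_{\ell+1}\xi_{\ell+1}^i,\qquad \xi_\ell^i=\tilde D^ib_\ell+D^i\zeta_\ell^i ,$$

and let $\Xi_\ell$ have columns $\xi^i_\ell$. Conditionally on the forward Gaussians, $\sum_i\alpha_iD^i\zeta_\ell^i$ is centered Gaussian with standard deviation at most $C\|\Xi_{\ell+1}\||\alpha|$. Induction and Lemma 8(a) therefore give

$$\|\Xi_\ell\alpha\|_{L^4}\le CR^L|\alpha| . \tag{10}$$

Put $U_\ell=\bar W_\ell-W_\ell^0$, and define

$$E_\ell=\int_0^t\Xi_\ell\operatorname{diag}(r)H_{\ell-1}^{0*},\qquad \hat\theta=(W_\ell^0+U_\ell+E_\ell)_{\ell\le L}.$$

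By (10) and Lemma 6, $\|E_\ell\|\approx0$, although $\|E_\ell\|_F$ need not be small. We have $\dot{\hat\theta}=\hat J^*r$, where block $\ell$ of $\hat J^*\alpha$ is

$$a_\ell\,b_\ell\otimes\bar H_{\ell-1}\alpha+\Xi_\ell\operatorname{diag}(\alpha)H_{\ell-1}^{0*} . \tag{11}$$

**Proposition 9.** For $t\le T$, the nonlinear network at $\hat\theta(t)$ satisfies

$$\|H_\ell-\bar H_\ell\|\approx0,\qquad F\approx\bar F,\qquad g_\ell^i\approx b_\ell+\zeta_\ell^i,\qquad \|J-\hat J\|\approx0,\qquad \|K-\bar K\|\approx0 .$$

*Proof.* *Step 1: the forward pass.* Let $\bar Z_\ell=\bar W_\ell\bar H_{\ell-1}$, and let $\Delta$ denote the increment since time zero. Differentiating (2) shows that $\dot{\bar Z}_\ell$ is a sum of at most $2L$ terms $u\otimes\beta$. In each term, $u\in\mathcal E_\ell$ has moderate norm, and $\beta$ is $r$ or one of the vectors $\bar H_k^*\bar H_kr$. By Lemma 6, $\int|\beta|$ is moderate and $\int\|\beta\|_\infty$ is negligible.

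We prove by induction on $\ell<L$ that

$$\|Z_\ell-Z_\ell^0-\hat Z_\ell\|_F\approx0,\qquad \hat Z_\ell=\Delta\bar Z_\ell+\Gamma_\ell+\int\Xi_\ell\operatorname{diag}(r)\Theta_\ell . \tag{12}$$

Here the columns of $\Gamma_\ell$ are forward Gaussians, $\|\Gamma_\ell\|$ is negligible and $\|\Gamma_\ell\|_F$ is moderate. For $\ell=1$ this is exact, with $\Gamma_1=0$.

Assume (12), drop the layer index, and denote columns by superscripts. By Lemma 8(a) and (10), the numbers $\|\hat Z^i\|_{L^4}$ have a negligible maximum and a moderate sum of squares. For the integral term this uses $|r\odot\Theta^i|\le C\|r\|_\infty$ and $\sum_i|r\odot\Theta^i|^2\le C|r|^2$.

Let $\hat H$ have columns $D^i\hat Z^i$. Taylor's theorem gives

$$\|H-H^0-\hat H\|_F\le C\|Z-Z^0-\hat Z\|_F+C\Big(\sum_i\|\hat Z^i\|_{L^4}^4\Big)^{1/2}\approx0 .$$

Also, every column of $Z-Z^0$ and of $H-H^0$ is negligible.

Since $\Delta\bar H=a\Delta\bar Z+\tau^2\int b\otimes r$, the operator $Y=\hat H-\Delta\bar H$ has moderate Frobenius norm and columns

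$$Y^i=\tilde D^i\Delta\bar Z^i+D^i\Gamma^i+\int b\Big(\sum_jr_j\Theta_{ij}D^i\tilde D^j-\tau^2r_i\Big)+\int\sum_jr_j\Theta_{ij}D^iD^j\zeta^j . \tag{13}$$

We claim that $\|Y\|\approx0$. Sum each of the four terms against a unit vector $\alpha$.

1. Each term $u\otimes\beta$ of $\dot{\bar Z}$ contributes $u\sum_i\alpha_i\beta_i\tilde D^i$, whose norm is at most $C|u|\|\beta\|_\infty$.

2. The part $a\Gamma\alpha$ is negligible. For $i\ne j$, replace $z^j$ by its component orthogonal to $z^i$, rescaled to the same variance. This changes $\tilde D^j$ by $O(\mu)$ in $L^2$. It makes $\tilde D^i\tilde D^j$ a product of centered even functions of independent Gaussians, which is orthogonal to quadratic polynomials. Hence $|\mathbb E\tilde D^i\tilde D^j\Gamma^i\Gamma^j|\le C\mu|\Gamma^i||\Gamma^j|$, and
$$\Big|\sum_i\alpha_i\tilde D^i\Gamma^i\Big|^2\le C\|\Gamma\|^2+C\mu\|\Gamma\|_F^2 .$$

3. The factor multiplying $b$ is
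$$a\sum_jr_j(\Theta\alpha)_j\tilde D^j+\sum_{i,j}\alpha_ir_j\Theta_{ij}(\tilde D^i\tilde D^j-\Omega_{ij})+\alpha^\top(\Omega\odot\Theta-\tau^2I)r .$$
By Lemmas 7 and 8(a), its $L^4$ norm is at most $C(\|r\|_\infty+\mu|r|)$.

4. Conditionally on the forward Gaussians, the coefficient vector of $(\zeta^j)_j$ has norm at most $C\|r\|_\infty$. The integrand thus has norm at most $C\|\Xi_{\ell+1}\|\|r\|_\infty$.

Integration in time proves the claim. With (9), it gives $\|H_\ell-\bar H_\ell\|\approx0$. For $\ell=L-1$ it also gives $F\approx\bar F$, because $E_L=0$.

For $\ell<L-1$, apply Lemma 8(b) to (13). The operator $B_{\ell+1}^*$ annihilates the first two terms. It maps the third to $\int B_{\ell+1}^*b\otimes(\Omega\odot\Theta-\tau^2I)r$, which has negligible Frobenius norm. Since $\mathbb ED^iD^j=a^2+\Omega_{ij}$, it maps the fourth to $\int\Xi_{\ell+1}\operatorname{diag}(r)(\Theta_{\ell+1}-G_\ell)$.

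Now expand $Z_{\ell+1}=(W^0_{\ell+1}+U_{\ell+1}+E_{\ell+1})H_\ell$. Each of

$$U_{\ell+1}Y,\qquad U_{\ell+1}\big(H^0_\ell-\bar H_\ell(0)\big),\qquad E_{\ell+1}\hat H$$

has one factor of negligible operator norm and one of moderate Frobenius norm. Up to a negligible Frobenius error, therefore,

$$Z_{\ell+1}=Z_{\ell+1}^0+\Delta\bar Z_{\ell+1}+A_{\ell+1}Y+B_{\ell+1}^*Y+\int\Xi_{\ell+1}\operatorname{diag}(r)G_\ell .$$

This is (12) at layer $\ell+1$, with $\Gamma_{\ell+1}=A_{\ell+1}Y$.

*Step 2: the backward pass.* For diffuse $u$, Lemma 8 and downward induction give

$$\langle u,\xi_\ell^i\rangle=\mathbb E[\tilde D^iub_\ell]+a_\ell\langle B_{\ell+1}^*u,\xi_{\ell+1}^i\rangle\approx0, \tag{14}$$

because $B_{\ell+1}^*u$ is again diffuse. Taking $u=b_\ell(t')$ for $t'\le t$ and using (3) yields $U_\ell^*\xi_\ell^i\approx0$. Also $A_\ell^*\xi_\ell^i\approx0$, by Lemma 8(c) and $A_\ell^*(D^i\zeta^i_\ell)=0$.

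Suppose that $\delta_{\ell+1}^i\approx a_{\ell+1}b_{\ell+1}+\xi_{\ell+1}^i$, which is exact for $\ell+1=L$. Applying $(W_{\ell+1}^0+U_{\ell+1}+E_{\ell+1})^*$ gives $g_\ell^i\approx b_\ell+\zeta_\ell^i$.

The difference between the current gate and $D^i$ is bounded, and is negligible in $L^2$ by Step 1. It is therefore negligible in $L^4$. Since $b_\ell+\zeta^i_\ell$ has moderate $L^4$ norm,

$$\delta_\ell^i\approx D^i(b_\ell+\zeta^i_\ell)=a_\ell b_\ell+\xi_\ell^i .$$

This completes the induction.

Replace $\delta_\ell^i$ by $a_\ell b_\ell+\xi^i_\ell$ in $\sum_i\alpha_i\delta_\ell^i\otimes h^i_{\ell-1}$. The Frobenius error is at most $|\alpha|\|H_{\ell-1}\|$ times the largest column error. The result differs from (11) by

$$a_\ell b_\ell\otimes(H_{\ell-1}-\bar H_{\ell-1})\alpha+\Xi_\ell\operatorname{diag}(\alpha)(H_{\ell-1}-H_{\ell-1}^0)^* .$$

For unit $\alpha$, this has negligible Frobenius norm by Step 1 and (10). Hence $\|J-\hat J\|\approx0$.

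*Step 3: the kernel.* Take the squared Frobenius norm of (11), with $|\alpha|=1$. The cross term is negligible by (14). The first square is $a_\ell^2|b_\ell|^2|\bar H_{\ell-1}\alpha|^2$. The second is $\sum_{i,j}\alpha_i\alpha_j(G_{\ell-1})_{ij}\langle\xi_\ell^i,\xi_\ell^j\rangle$. In any hidden layer $k$, Lemma 8(b) gives

$$\langle\xi_k^i,\xi_k^j\rangle=\mathbb E[b_k^2\tilde D^i\tilde D^j]+\Omega_{ij}\big(\langle b_k,\zeta_k^i+\zeta_k^j\rangle+\langle\xi^i_{k+1},\xi^j_{k+1}\rangle\big)+a_k^2\langle\xi_{k+1}^i,\xi_{k+1}^j\rangle . \tag{15}$$

Let $P_{ij}=\alpha_i\alpha_j(G_{\ell-1})_{ij}\mathbf 1_{i\ne j}$, so that $\|P\|_F\le C\mu$. Summed against $P$, the first two terms of (15) are negligible by Lemmas 7 and 8(a). Downward induction on $k$ shows that the entire off-diagonal sum is negligible.

On the diagonal, (14), (15) and Lemma 8(c) give $|\xi_k^i|^2\approx v_k|b_k|^2+(a_k^2+v_k)|\xi_{k+1}^i|^2$. Therefore

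$$\sum_\ell q_{\ell-1}|\xi_\ell^i|^2\approx\sum_{k<L}v_k\vartheta_k|b_k|^2=\sum_{k<L}\tau_k^2|b_k|^2 .$$

Comparison with (4) yields $\|\hat J\hat J^*-\bar K\|\approx0$, and hence $\|K-\bar K\|\approx0$. ∎

### A.5 Finite Width

We use the Tensor Programs Master Theorem [20, 21], in the following form. A *program* starts from the columns of $W_1(0)$ and from $W_L(0)^\top$, scaled to have standard Gaussian entries. It performs finitely many operations of three kinds:

- multiplication by a hidden matrix $W_\ell(0)$ or its transpose;
- entrywise application of a pseudo-Lipschitz function to earlier vectors of one layer and earlier scalars;
- averaging a vector over neurons to produce a scalar.

The theorem says that each scalar converges almost surely as $N\to\infty$. Its limit is computed by replacing vectors with random variables and averages with expectations. The product $Wu$ is replaced by

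$$\widehat{Wu}+\sum_wu_w\,\mathbb E\frac{\partial u}{\partial\widehat{W^\top u_w}},$$

where $u_w$ runs over earlier inputs to $W^\top$, and symmetrically for $W^\top u$. The hatted variables are centered Gaussian, with the same inner products as their inputs. The families belonging to different matrices, to their transposes, and to the initial vectors are independent.

Identify $\widehat{W_\ell u}$ with $A_\ell u$ and $\widehat{W_\ell^\top u}$ with $B_\ell u$. By Gaussian integration by parts, the displayed sum is $B_\ell^*u$. Thus the limit is computed by running the program with the operators $W_\ell^0$ of Section A.3.

The same formula shows that $A_\ell$, $B_\ell$ and their adjoints map program variables to program variables. Consequently, each block of $\hat\theta(t)-\theta^0$ is a Frobenius limit of finite sums of rank-one operators built from program variables.

**Lemma 10.** Let $\Upsilon=\max_{t\le T}R(t)^L\log(1/\mu)$. There is a negligible $\varepsilon$ such that, with probability tending to one, there is a piecewise constant curve $\theta'(t)$ of width-$N$ parameters satisfying, for all $t\le T$,

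$$\Big\|\theta'(t)-\theta(0)-\int_0^tJ'^*r\Big\|_F+|F'-\bar F|+\|K'-\bar K\|\le\varepsilon, \tag{16}$$

$$\|W_\ell'\|\le CR,\qquad \|H_\ell'\|\le CR^\ell,\qquad \big\|(|g_\ell'^i|-\Upsilon)_+\big\|_{L^2}\le\varepsilon . \tag{17}$$

Primes denote evaluation at $\theta'$, and the absolute value in (17) is taken neuron by neuron.

*Proof.* At infinite width, these bounds hold for $\hat\theta$ by Proposition 9. The tail bound uses that $b_\ell+\zeta_\ell^i$ has sub-Gaussian norm at most $CR^L$.

The forward and backward passes are continuous under Frobenius perturbations of the weights, by dominated convergence. We may therefore approximate $\hat\theta$ uniformly on $[0,T]$, at arbitrarily small extra error, by a piecewise constant curve with finitely many values whose increments are finite sums of rank-one operators built from program variables.

Run the same programs at width $N$ to define $\theta'$. The forward and backward passes at its finitely many values are programs too. The initial matrices have norm at most $3$ with probability tending to one. Every other quantity in (16)–(17), including the norms of the finite-rank increments, is a continuous function of finitely many program scalars and of bounded deterministic coefficients. The Master Theorem transfers the bounds, uniformly in $t$. ∎

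**Lemma 11.** Suppose that $\theta'$ satisfies (17), and that $e=\|\theta-\theta'\|_F\le1$. Then $\|J\|\le CR^{L-1}$, $|F-F'|\le CR^{L-1}e$, and for every $\alpha$,

$$\|(J-J')^*\alpha\|_F\le CR^{L-2}e|\alpha|+CR^{3L}\big(\Upsilon e\|\alpha\|_\infty+\varepsilon|\alpha|\big).$$

*Proof.* We have $Z_\ell-Z'_\ell=W_\ell(H_{\ell-1}-H'_{\ell-1})+(W_\ell-W'_\ell)H'_{\ell-1}$. By induction, $\|Z_\ell-Z_\ell'\|_F$ and $\|H_\ell-H_\ell'\|_F$ are at most $CR^{\ell-1}e$. Hence $\|H_\ell\|\le CR^\ell$. Together with $|\delta^i_\ell|\le CR^{L-\ell}$, this proves the first two claims.

Truncating $g'^i_\ell$ at $\Upsilon$ gives

$$|\delta_\ell^i-\delta_\ell'^i|\le C\big(|g_\ell^i-g_\ell'^i|+\Upsilon|z_\ell^i-z_\ell'^i|+\varepsilon\big).$$

Downward induction yields

$$|\delta_\ell^i-\delta_\ell'^i|\le CR^{L-\ell-1}e+CR^L\Big(\Upsilon\sum_k|z_k^i-z_k'^i|+\varepsilon\Big).$$

Block $\ell$ of $(J-J')^*\alpha$ has Frobenius norm at most

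$$\|H_{\ell-1}\|\Big(\sum_i\alpha_i^2|\delta_\ell^i-\delta_\ell'^i|^2\Big)^{1/2}+\|H_{\ell-1}-H'_{\ell-1}\|\,|\alpha|\max_i|\delta_\ell'^i| .$$

Substituting the preceding bounds proves the last claim. ∎

**Proof of Theorem 1.** Work on the event of Lemma 10, and put $e(t)=\|\theta(t)-\theta'(t)\|_F$. We have

$$\dot\theta-J'^*r=J^*(\bar F-F)+(J-J')^*r .$$

As long as $e\le1$, Lemma 11 and (16) give

$$e(t)\le\varepsilon+C\int_0^t\big(R^{2L-2}+R^{L-2}|r|+R^{3L}\Upsilon\|r\|_\infty\big)e+C\varepsilon\int_0^tR^{3L}(1+|r|).$$

By (8) and Lemma 6, the Gronwall factor is moderate. The jumps of $e$ are at most $2\varepsilon$ by (16), so the condition $e\le1$ is never violated. Thus $e$ is negligible on $[0,T]$. Lemma 11 then gives $F\approx\bar F$ and $\|K-\bar K\|\approx0$ on this interval.

Now fix $\kappa$ so small that each of the finitely many negligible bounds used is at most $\mu^{2\kappa}$. Let $\eta$ be much smaller than $\kappa$. If $|y|>2\mu^{-\eta}$, every time with $m(t)\le\mu^{-\eta}$ lies in $[0,T]$, and we are done.

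Otherwise $R\le C\mu^{-\eta}$ at all times, $|r(T)|\le\mu^\kappa$, and $|y-F(T)|\le2\mu^\kappa$. On the ball of radius $\mu^{\kappa/2}$ around $\theta'(T)$, Lemma 11 and (16) give

$$\|K-\bar K(T)\|\le C\mu^{\kappa/2-C\eta}\log(1/\mu)\le\mu^{\kappa/4},$$

provided that $\eta$ and $\mu_0$ are small enough. In particular, $K\succeq cI$ on this ball.

The argument of (7) bounds the remaining length of the flow inside the ball by $C\mu^\kappa$. The flow therefore never leaves the ball, and converges to zero loss. After time $T$ the linear flow also moves by at most $C\mu^\kappa$, so $\|\bar K(t)-\bar K(T)\|\le C\mu^{\kappa-C\eta}$. Both residuals stay below $2\mu^\kappa$. This proves the estimate for all $t\ge T$. ∎

**Proof of Theorem 2.** By Lemma 4(a) and Proposition 5, all eigenvalues of $\bar K(t)$ lie between constant multiples of $(1+m(t))^{2-2/L}$. By Theorem 1, replacing $\bar K$ by $K$, and $m$ by $|y|-|y-F|$, changes each by at most $\mu^\eta$. For the last assertion, take the time at which $m=\mu^{-\eta}$. ∎

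**Proof of Theorem 3.** At $\theta_\infty$ the loss vanishes, so the Hessian is $J^\top J/n$. By Theorem 2, $K$ is positive definite there, so the Hessian has rank $n$.

At the endpoint of the linear flow, Proposition 5 gives $\nu/R\le C|y|^{-1/L}\log|y|$. For $|y|$ above a constant, Lemma 4(b) applies. Theorem 1 adds an error of at most $\mu^\eta\le1/|y|$, so

$$K=\bar a^{2/L}Q^{1-1/L}\Big(M+(L-1)\frac{yy^\top}{Q}+O\big(|y|^{-1/L}\log|y|\big)\Big).$$

Since $M\succeq v_1I$, Weyl's inequality turns this into the relative bound (5). For bounded $|y|\ge2$, (5) follows from Theorem 2 after enlarging $C$. ∎
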